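# Strong convergence without slow parametrization: strictly pseudocontractive versus quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularized fixed point iterations converge strongly in Hilbert space, but they are slow even on strict contractions. We ask whether this is forced on every method that combines past evaluations with prescribed real coefficients, errors being measured at all points where the mapping is evaluated. The answer separates two classical subclasses of the demicontractive mappings. For each $k\in[0,1)$ we construct such a method which converges strongly for every $k$-strictly pseudocontractive mapping with a fixed point, and has error $O(\exp(-cn/(\log n)^9))$ on every strict contraction, without knowing the contraction factor. A variant always converges to the fixed point of minimal norm and has summable errors on strict contractions. For quasi-nonexpansive mappings on an infinite-dimensional space, no such method exists. A method started at the origin which converges strongly for all continuous, demiclosed, firmly quasi-nonexpansive mappings has non-summable errors on $x\mapsto\lambda x+(1-\lambda)q$, $q\ne0$, for every $\lambda<1$ close enough to $1$.

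*Keywords:* Strictly pseudocontractive; Quasi-nonexpansive; Fixed point; Strong convergence; Regularization; Inertial method; Rate of convergence

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We write $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T:\mathcal H\to\mathcal H$, and $P_S$ for the metric projection onto a closed convex set $S$. The mapping $T$ is said to be:

(i) *$k$-strictly pseudocontractive*, with $k\in[0,1)$, if $|Tx-Ty|^2\le|x-y|^2+k|(x-Tx)-(y-Ty)|^2$ for all $x,y$;

(ii) *$k$-demicontractive* if $\operatorname{Fix}(T)\neq\emptyset$ and this inequality holds whenever $y\in\operatorname{Fix}(T)$, and *quasi-nonexpansive* if it is $0$-demicontractive;

(iii) *firmly quasi-nonexpansive* if $\operatorname{Fix}(T)\ne\emptyset$ and $\langle x-Tx,x-q\rangle\ge|x-Tx|^2$ for all $x$ and all $q\in\operatorname{Fix}(T)$;

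(iv) *demiclosed* if $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$ imply $x=Tx$.

Maingé [11] treated strictly pseudocontractive and quasi-nonexpansive mappings together, by means of the regularized inertial iteration

$$x_{n+1}=(1-w)v_n+wTv_n,\qquad v_n=(1-\alpha_n)x_n+\theta_n(x_n-x_{n-1}).\tag{1.1}$$

Let $T$ be demiclosed and $k$-demicontractive. He proved that $(x_n)$ converges strongly to $x_\infty:=P_{\operatorname{Fix}(T)}(0)$ when $0<w<(1-k)/2$, $(\theta_n)$ is non-decreasing in $[0,\theta]$ with $\theta<1/3$, and $\alpha_n\in[0,1)$ decreases to $0$ under the *slow parametrization* condition $\sum\alpha_n=\infty$.

The inertial term is meant to accelerate the method, but it cannot undo the effect of this last condition. Indeed, $|x_{n+1}-x_\infty|\le|v_n-x_\infty|$ and $\alpha_nx_n=x_n-v_n+\theta_n(x_n-x_{n-1})$. Hence $\sum|v_n-x_\infty|=\infty$ whenever $x_\infty\neq0$, even if $T$ is a strict contraction.

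Other known methods behave as follows.

(i) Mann's iteration [12] and its inertial extensions [6,13] converge weakly for nonexpansive mappings, and linearly on strict contractions for suitable parameters. Without inertia, norm convergence holds for odd mappings [1] but fails in general [8,10].

(ii) Halpern's iteration [9,16] converges strongly, and its anchoring weights must have infinite sum.

(iii) The Halpern iterations with geometric rates in [4,14] are tuned to a known contraction factor.

(iv) Outer approximation methods [2] converge strongly, and the methods of [15] converge linearly on contractions with unknown factor. Both compute their coefficients from norms or inner products of the iterates.

Our aim is to decide whether slowness is the price of strong convergence for *all* methods with prescribed coefficients. A *linear scheme* is an array of real numbers $(h_{n,m})_{0\le m<n}$, independent of $T$. It generates

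$$v_0=0,\qquad v_n=-\sum_{m<n}h_{n,m}f_m,\qquad f_m=v_m-Tv_m.\tag{1.2}$$

Finite arrays of this kind are studied in [7,17]. We impose no condition of sign, boundedness or finite memory. When started at the origin, the following are linear schemes:

(1) the iteration (1.1), with any real parameters and any number of inertial terms;

(2) Mann's matrix iterations and the single-operator iterations on affine hulls of orbits of [6];

(3) Halpern's iteration, with or without restarts at prescribed times.

Convergence always refers to the whole sequence $(v_n)$ of evaluation points. If only selected outputs were monitored, one could simply follow each Halpern iterate by a long run of Mann steps. We consider two requirements on a scheme.

**(SC1)** $(v_n)$ converges strongly to a fixed point of $T$, for every $k$-strictly pseudocontractive $T$ with $\operatorname{Fix}(T)\ne\emptyset$. Here $k$ is fixed in advance.

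**(SC2)** $(v_n)$ converges strongly to the fixed point of $T$, for every continuous, demiclosed, firmly quasi-nonexpansive $T$ with exactly one fixed point.

The iteration (1.1) satisfies both. We show that they have very different consequences.

In Section 3 we construct two linear schemes satisfying (SC1). The first always converges to $x_\infty$, and has summable errors on every strict contraction. The second converges to a fixed point within $\varepsilon|x_\infty|$ of $x_\infty$, where $\varepsilon>0$ is chosen in advance. When $\operatorname{Fix}(T)$ is affine, it inherits any uniform rate of Mann's iteration up to logarithmic factors. In particular, its error on every strict contraction is $O(\exp(-cn/(\log n)^9))$. To our knowledge, no linear scheme was known to converge strongly for all nonexpansive mappings while having summable errors on all strict contractions.

In Section 4 we prove that, when $\dim\mathcal H=\infty$, every linear scheme satisfying (SC2) has non-summable errors on the contractions $x\mapsto\lambda x+(1-\lambda)q$, $q\neq0$, with $\lambda$ close to $1$. Section 5 deals with common fixed points.

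The following condition, which holds for every strict contraction, will be used for the rates.

**(EB)** $\operatorname{Fix}(T)$ is a nonempty affine subspace, possibly a point, and for each bounded set $B$ there is $\gamma>0$ such that $\operatorname{dist}(x,\operatorname{Fix}(T))\le\gamma|x-Tx|$ on $B$.

## 2. Preliminaries

The first lemma is the main tool of Section 3. It shortens a vector $y$ by removing a part which, for small $y$, is almost orthogonal to all differences of approximate fixed points. The use of symmetric differences was suggested by the good behaviour of odd mappings in [1].

**Lemma 2.1.** *Let $U:\mathcal H\to\mathcal H$ be nonexpansive, let $z,y\in\mathcal H$, and let $K\geq 1$ be an integer. Put $c_0=z$ and, for $0\le i<K$,*

$$c_{i+1}=\frac{U(c_i+y)+U(c_i-y)}2,\qquad d_i=\frac{U(c_i+y)-U(c_i-y)}2,\qquad d=\frac1K\sum_{i<K}d_i.\tag{2.1}$$

*If $|z-Uz|\le\tau$, then*

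$$|d|\le|y|,\qquad |c_i-z|\le\sqrt i\,|y|+i\tau\quad(0\le i\le K).\tag{2.2}$$

*Suppose also that $|x-Ux|\le\tau$ and $|x'-Ux'|\le\tau$, and that $|c_i+y-x|\le D$ and $|c_i-y-x'|\le D$ for $i<K$. Then, with $m=(x+x')/2$,*

$$\langle y-d,x-x'\rangle\le|y|^2+\frac2K|z-m|\,|c_K-z|+2D\tau+\tau^2.\tag{2.3}$$

**Proof.** Nonexpansiveness gives $|d_i|\le|y|$ and

$$|c_{i+1}-Uz|^2\le\tfrac12|c_i+y-z|^2+\tfrac12|c_i-y-z|^2=|c_i-z|^2+|y|^2 .$$

So $|c_{i+1}-z|\le(|c_i-z|^2+|y|^2)^{1/2}+\tau$, and (2.2) follows by induction.

Since $U(c_i\pm y)=c_{i+1}\pm d_i$, we also have

$$|c_{i+1}+d_i-x|^2\le|c_i+y-x|^2+2D\tau+\tau^2,$$
$$|c_{i+1}-d_i-x'|^2\le|c_i-y-x'|^2+2D\tau+\tau^2.$$

Put $g=(x-x')/2$ and average these two inequalities. By the parallelogram law,

$$|c_{i+1}-m|^2+|d_i-g|^2\le|c_i-m|^2+|y-g|^2+2D\tau+\tau^2,$$

and therefore

$$\langle y-d_i,x-x'\rangle\le|y|^2+|c_i-m|^2-|c_{i+1}-m|^2+2D\tau+\tau^2.$$

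Averaging over $i$ and using $|z-m|^2-|c_K-m|^2\le2|z-m||c_K-z|$ gives (2.3). □

The next estimates are classical; see [5].

**Lemma 2.2.** *Let $G$ be nonexpansive, $a\in\mathcal H$ and $\beta\in(0,1)$, and let $b$ be the solution of $b=\beta a+(1-\beta)Gb$. For every $q\in\operatorname{Fix}(G)$,*

$$|b-q|^2\le\langle a-q,b-q\rangle,\qquad|b-q|\le|a-q|,\qquad|b-Gb|\le2\beta|a-q|.$$

**Proof.** We have $\beta(a-b)=(1-\beta)(b-Gb)$ and $\langle b-Gb,b-q\rangle\ge0$. This gives the first inequality, hence the second. The third follows from $b-Gb=\beta(a-Gb)$. □

The remaining two lemmas are for Section 4.

**Lemma 2.3.** *Let $q\in\mathcal H$, and let $(v_n)$ be a sequence of distinct points which is finite or converges weakly to $q$. Suppose that $\langle f_n,v_n-q\rangle>|f_n|^2$ for every $n$. Then there is a continuous, demiclosed, firmly quasi-nonexpansive mapping $T$ with $\operatorname{Fix}(T)=\{q\}$ and $v_n-Tv_n=f_n$ for every $n$.*

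**Proof.** We may take $q=0$. All $v_n$ and $f_n$ are nonzero, and $0$ is the only possible norm cluster point of $(v_n)$. So we can choose disjoint closed balls $B_n$, with centres $v_n$ and radii $0<r_n\le1/(n+1)$, on which $\langle f_n,x\rangle>|f_n|^2$. They avoid $0$ and form a locally finite family in $\mathcal H\setminus\{0\}$. Define

$$\psi_n(x)=\max\{0,1-|x-v_n|/r_n\},\qquad Fx=x+\sum_n\psi_n(x)(f_n-x).$$

The set $\{f:\langle f,x\rangle\ge|f|^2\}$ is convex, so it contains $Fx$. In particular $|Fx|\le|x|$, and $F$ is continuous everywhere. On $B_n$ we have $\langle Fx,x\rangle\ge\min\{|x|^2,|f_n|^2\}$, so $|F|$ is bounded away from zero there.

Suppose that $x_j\rightharpoonup x$ and $Fx_j\to0$. Each ball contains $x_j$ for only finitely many $j$. Along a subsequence, either $x_j$ lies outside all the balls, so that $x_j=Fx_j\to0$, or $x_j\in B_{n_j}$ with $n_j\to\infty$, so that $x_j\rightharpoonup0$. In both cases $x=0$. Thus $T=I-F$ has the required properties. □

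We also need the spiral that underlies the counterexamples of [8,10].

**Lemma 2.4.** *There is a sequence $(\xi_j)_{j\ge0}$ in the unit ball of $\ell^2$ with $\xi_j\rightharpoonup0$ and $\inf|\xi_j|>0$, such that the vectors $\zeta_j:=\xi_{j-1}-\xi_j$ satisfy $\zeta_j\perp\xi_j$, $|\zeta_j|\le1$ and $\zeta_j\to0$.*

**Proof.** For each $i\ge1$, divide the quarter circle from the $i$th to the $(i+1)$th basis vector into $2^i$ equal arcs. Start at the first basis vector and project successively onto the lines through the division points. The angles $\varphi_j$ between consecutive lines satisfy $\varphi_j\le\pi/4$ and $\sum\varphi_j^2<\infty$. Hence $|\xi_j|\geq\prod_l\cos\varphi_l>0$ and $|\zeta_j|\le\varphi_j$. The supports of the $\xi_j$ escape to infinity, so $\xi_j\rightharpoonup0$. □

## 3. Strong convergence results

In this section $T$ is $k$-strictly pseudocontractive, $S:=\operatorname{Fix}(T)\ne\emptyset$ and $x_\infty:=P_S(0)$. Put

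$$G=(1-w)I+wT,\qquad w=\frac{1-k}2.$$

Strict pseudocontractivity is equivalent to

$$\langle(x-Tx)-(y-Ty),x-y\rangle\ge w|(x-Tx)-(y-Ty)|^2\qquad(x,y\in\mathcal H).\tag{3.1}$$

So $G$ is firmly nonexpansive, $I-G$ is nonexpansive, and $\operatorname{Fix}(G)=S$.

Fix an integer $J\ge100$. For $j\ge1$ set

$$s_j=(J+j)^2,\quad L_j=2^j,\quad\alpha_j=s_j^{-3},\quad\beta_j=\frac1{L_js_j^4},\quad M_j=\left\lceil\beta_j^{-1}\log\beta_j^{-1}\right\rceil.$$

We shall use $\sum_{i\ge j}1/s_i\le1/(J+j-1)$. Start with $a_1=z_1^0=0$. Stage $j$ consists of two steps.

*Step 1 (regularization with anchor $a_j$).* Compute

$$z_j^{m+1}=\beta_ja_j+(1-\beta_j)Gz_j^m\quad(0\le m<M_j),\qquad z_j:=z_j^{M_j}.\tag{3.2}$$

*Step 2 (choice of the next anchor).* Put $u_j=0$ in **Method A**, and $u_j=a_j$ in **Method B**. Carry out (2.1) with

$$U=G^{L_j},\qquad z=z_j,\qquad y=y_j:=\alpha_j(u_j-z_j),\qquad K=s_j^2,$$

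and set

$$z_{j+1}^0=c_K,\qquad a_{j+1}=c_K+d/\alpha_j.\tag{3.3}$$

Let $(v_n)$ list, in order, all the points at which $T$ is evaluated. Since $Gv=v-w(v-Tv)$, every point produced is a combination of earlier residuals with coefficients depending only on $k$ and $J$. Both methods are therefore linear schemes.

If $G$ is constant, (3.3) moves the anchor to the solution. In general, Lemma 2.1 will show that the new anchor acts on approximate solutions almost as $u_j$ does.

Let $b_j$ be the solution of $b_j=\beta_ja_j+(1-\beta_j)Gb_j$, and put

$$Z_j(R)=\{x:\ |x-x_\infty|\le R,\ |x-Gx|\le4\beta_jR\}.$$

These sets decrease with $j$.

**Lemma 3.1.** *Let $R=2|x_\infty|$. For both methods and every $j\ge1$:*

(a) *$a_j$ and all $z_j^m$ lie within $R$ of $x_\infty$, $b_j\in Z_j(R)$, and $|z_j-b_j|\le2\beta_jR$;*

(b) *the points $c_i$ and $c_i\pm y_j$ of stage $j$ lie within $7R/s_j^2$ of $z_j$;*

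(c) *$|\langle a_{j+1}-u_j,x-x'\rangle|\le50R^2/s_j$ for all $x,x'\in Z_j(R)$.*

**Proof.** Let $R_j$ be the largest of the numbers $|a_i-x_\infty|$ and $|z_i^0-x_\infty|$ with $i\le j$. We first prove (a)–(c) at stage $j$ for any $R\ge R_j$, and then show that $R_j\le2|x_\infty|$. Write $s=s_j$.

By convexity, all $z_j^m$ lie within $R$ of $x_\infty$. By Lemma 2.2 so does $b_j$, and $|b_j-Gb_j|\le2\beta_jR$. Since $(1-\beta_j)^{M_j}\le\beta_j$, we get $|z_j-b_j|\le2\beta_jR$. This proves (a). As $I-G$ is nonexpansive, it also gives $z_j\in Z_j(R)$.

Every $x\in Z_j(R)$ satisfies

$$|x-G^{L_j}x|\le L_j|x-Gx|\le\tau:=4s^{-4}R.$$

Moreover $|u_j-x_\infty|\le R$, because $a_1=0$. Hence $|y_j|\le2s^{-3}R$, and (2.2) yields

$$|c_i-z_j|\le6s^{-2}R.\tag{3.4}$$

This proves (b).

Put $\Delta=(y_j-d)/\alpha_j$. For $x,x'\in Z_j(R)$ we can apply (2.3) with $D=3R$, and obtain

$$\langle\Delta,x-x'\rangle\le s^3\left(4s^{-6}+24s^{-4}+24s^{-4}+16s^{-8}\right)R^2\le49R^2/s.\tag{3.5}$$

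Now $u_j-a_{j+1}=\Delta+z_j-c_K$. Thus (c) follows from (3.4), (3.5) and the symmetry in $x,x'$.

It remains to bound $R_j$. Take $R=R_j$. Since $d/\alpha_j=u_j-z_j-\Delta$ and $|d/\alpha_j|\le|u_j-z_j|$, we have

$$|z_j+d/\alpha_j-x_\infty|^2\le|u_j-x_\infty|^2+2\langle\Delta,x_\infty-z_j\rangle\le(1+98/s)R_j^2,$$

where we used (3.5) with $x=x_\infty$ and $x'=z_j$. Together with (3.4), this gives $R_{j+1}\le(1+50/s_j)R_j$. Therefore $R_j\le e^{50/J}|x_\infty|\le2|x_\infty|$. □

**Theorem 3.2.** *Let $T$ be $k$-strictly pseudocontractive, with $S=\operatorname{Fix}(T)\neq\emptyset$.*

(a) *For Method A, $(v_n)$ converges strongly to $x_\infty$.*

(b) *For Method B, $(v_n)$ converges strongly to a point $p\in S$ with $|p-x_\infty|\le15|x_\infty|/\sqrt J$.*

**Proof.** Let $R=2|x_\infty|$. The sequence $(b_l)$ is bounded and $b_l-Gb_l\to0$. Nonexpansive mappings are demiclosed [3], so its weak cluster points lie in $S$. Consequently

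$$\limsup_{l\to\infty}\langle a-P_Sa,\,b_l-P_Sa\rangle\le0\qquad\text{for every }a\in\mathcal H.\tag{3.6}$$

In Method A, the points $b_{j+1}$ and $x_\infty$ belong to $Z_j(R)$, and $u_j=0$. By Lemmas 2.2 and 3.1(c),

$$|b_{j+1}-x_\infty|^2\le\langle a_{j+1}-x_\infty,b_{j+1}-x_\infty\rangle\le\langle-x_\infty,b_{j+1}-x_\infty\rangle+50R^2/s_j.$$

So $b_j\to x_\infty$, by (3.6) with $a=0$.

In Method B, put $p_j=P_Sa_j$, so that $|p_j-x_\infty|\le R$. For $j\le i<l$, both $b_l$ and $p_j$ belong to $Z_i(R)$. The same two lemmas give

$$\begin{aligned}|b_l-p_j|^2&\le\langle a_j-p_j,b_l-p_j\rangle+\sum_{i=j}^{l-1}\langle a_{i+1}-a_i,b_l-p_j\rangle\\&\le\langle a_j-p_j,b_l-p_j\rangle+\frac{50R^2}{J+j-1}.\end{aligned}$$

By (3.6), $\limsup_l|b_l-p_j|^2\le50R^2/(J+j-1)$ for every $j$. Hence $(b_l)$ is a Cauchy sequence, and its limit $p$ lies in $S$. Since $p_1=x_\infty$, the case $j=1$ gives $|p-x_\infty|^2\le200|x_\infty|^2/J$.

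For either method, let $p=\lim b_j$. By Lemma 3.1, $z_j\to p$ and $z_j^0\to p$. The evaluation points of Step 1 lie within $|z_j^0-b_j|$ of $b_j$. Those of Step 2 have the form $G^m(c_i\pm y_j)$, so they lie within $|z_j-p|+7R/s_j^2$ of $p$. Thus $v_n\to p$. □

We turn to the rates. Suppose that $S$ is affine, and put $V=(S-S)^\perp$. The inequality $\langle x-Gx,x-q\rangle\ge0$ holds for all $q\in S$, which forces $x-Gx\in V$. Hence $V$ is invariant under $G$ and contains all points produced by either method. Moreover $P_Sx=x_\infty$ for $x\in V$. The uniform rate of Mann's iteration is the non-increasing function

$$\phi(L)=\sup\{|G^Lx-x_\infty|:\ x\in V,\ |x-x_\infty|\le3|x_\infty|\}.$$

**Theorem 3.3.** *Let $T$ be $k$-strictly pseudocontractive, and suppose that $\operatorname{Fix}(T)$ is a nonempty affine subspace.*

(a) *There are $C,c,n_0>0$, depending only on $J$, such that Method B satisfies*

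$$|v_n-x_\infty|\le C(\log n)^6\,\phi\!\left(\left\lceil\frac{cn}{(\log n)^9}\right\rceil\right)\qquad(n\ge n_0).$$

(b) *If* (EB) *holds, Method B satisfies $|v_n-x_\infty|=O(\exp(-c'n/(\log n)^9))$ for some $c'>0$ depending on $T$, $k$ and $J$.*

(c) *If* (EB) *holds, Method A satisfies $\sum_n|v_n-x_\infty|<\infty$.*

*In particular,* (b) *and* (c) *apply to every strict contraction.*

**Proof.** By Lemma 3.1, the points $c_i\pm y_j$ lie within $3|x_\infty|$ of $x_\infty$. So at stage $j$ we have $|c_i-x_\infty|\le\phi(L_j)$ for $i\ge1$, and $|d|\le\phi(L_j)$. Put $\varepsilon_j=2s_j^3\phi(L_j)$. By (3.3), both $a_{j+1}$ and $z_{j+1}^0$ lie within $\varepsilon_j$ of $x_\infty$. By convexity, so do all the points $z_{j+1}^m$. The same holds for the points $c_i$ of stage $j+1$, since $c_0=z_{j+1}$ and $\phi(L_{j+1})\le\varepsilon_j$.

Stage $j$ uses $N_j=M_j+2s_j^2L_j$ evaluations, and

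$$2^j\le N_j\le C_1\,2^jj^9\tag{3.7}$$

with $C_1$ depending only on $J$.

(a) In Method B, $|y_{j+1}|\le2\alpha_{j+1}\varepsilon_j\le\varepsilon_j$. So every $v_n$ of stage $j+1$ satisfies $|v_n-x_\infty|\le2\varepsilon_j$. For such $n$, (3.7) gives $2^j\le n\le C_2\,2^jj^9$, with $C_2$ depending only on $J$. Hence $j\le\log_2n$ and $L_j\ge cn/(\log n)^9$, and the estimate follows.

(b) Let $x\in V$ with $|x-x_\infty|\le3|x_\infty|$. By firm nonexpansiveness and (EB),

$$|Gx-x_\infty|^2\le|x-x_\infty|^2-w^2|x-Tx|^2\le\lambda^2|x-x_\infty|^2,\tag{3.8}$$

where $\lambda\in(0,1)$ does not depend on $x$. Thus $\phi(L)\le3|x_\infty|\lambda^L$, and (a) applies.

(c) In Method A, $|y_{j+1}|\le4\alpha_{j+1}|x_\infty|$. By (3.8), the points of Step 2 at stage $j+1$ satisfy

$$|G^m(c_i\pm y_{j+1})-x_\infty|\le\varepsilon_j+4\lambda^m\alpha_{j+1}|x_\infty|.$$

There are $2s_{j+1}^2$ starting points $c_i\pm y_{j+1}$. The errors of the whole stage therefore add up to at most

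$$N_{j+1}\varepsilon_j+\frac{8|x_\infty|}{(1-\lambda)s_{j+1}}.$$

This is summable in $j$, by (3.7) and the bound $\varepsilon_j\le6s_j^3|x_\infty|\lambda^{2^j}$. □

## 4. Lower bounds for quasi-nonexpansive mappings

In this section $\dim\mathcal H=\infty$, and $(h_{n,m})$ is a linear scheme satisfying (SC2). For $q\neq0$ and $\lambda\in(0,1)$ we write $T_\lambda x=\lambda x+(1-\lambda)q$.

We may assume that the rows of the array, extended by zeros, are pairwise distinct. To see this, examine the rows in order. If a row repeats an earlier one, the two evaluation points coincide for every $T$; delete the later one and add its column to the earlier column. Infinitely many rows survive. Otherwise, for $\lambda$ close to $1$, all the points generated by $T_\lambda$ would be close to $0$, contrary to (SC2). The new scheme generates a subsequence of $(v_n)$, so it suffices to prove the theorems below for it.

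A *run* is a pair $\rho=(q,(f_n))$ in a Hilbert space which embeds isometrically in $\mathcal H$. Its *size* is $|q|$. Its points, errors and slacks are

$$v_n=-\sum_{m<n}h_{n,m}f_m,\qquad e_n=v_n-q,\qquad\sigma_n=\langle f_n,e_n\rangle-|f_n|^2.$$

The run is *admissible* if all $\sigma_n\ge0$, and *null* if $|e_n|\to0$. In an admissible run $|f_n|\le|e_n|$. By induction, $|e_n|\le C_n|q|$ with constants $C_n\geq1$ depending only on the scheme.

Runs can be multiplied by scalars. We can also form countable orthogonal sums of admissible runs whose sizes are square-summable. Slacks add under orthogonal sums.

**Lemma 4.1.** *There is a null admissible run $\rho_*$ of size $1$ whose points are distinct and whose slacks are positive. Moreover:*

(a) *every admissible run with $e_n\rightharpoonup0$ is null;*

(b) *if $\rho$ is admissible of size $r>0$ and $N\ge0$, then some null admissible run of size $\sqrt2\,r$ agrees with $\rho\oplus r\rho_*$ up to index $N$.*

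**Proof.** Fix $N$ and $q\neq0$. Choose $f_0,\dots,f_N$ successively so that $\sigma_n>0$ and $q,f_0,\dots,f_n$ are linearly independent. This is possible because $e_n\ne0$, so that $\{f:\langle f,e_n\rangle>|f|^2\}$ is a nonempty open ball. The points $v_0,\dots,v_N$ are distinct, since the rows are. By Lemma 2.3 and (SC2), these data extend to a null admissible run $\rho_N$.

Let $\rho_*$ be the orthogonal sum of the runs $t_N\rho_N$, with $t_N>0$ and $\sum_Nt_N^2\sup_n|e_n^{(N)}|^2<\infty$, normalized to have size $1$. It is null by dominated convergence, and it has the other stated properties.

Adding a positive multiple of $\rho_*$ to an admissible run makes its points distinct and its slacks positive. Now apply Lemma 2.3 and (SC2): to the whole sum for (a), and to its terms of index at most $N$ for (b). □

**Lemma 4.2.** *There is $C$ such that $\sup_n|e_n|\le C|q|$ for every admissible run. In particular, $\sup_{n,m}|h_{n,m}|<\infty$.*

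**Proof.** Suppose not. By Lemma 4.1(b) and scaling, there are null admissible runs of arbitrarily small size with $\max_n|e_n|=1$. Using $|e_n|\le C_n|q|$, we can choose such runs $\rho_j$, of size at most $2^{-j}$, and integers $0=N_0<N_1<\cdots$ with

$$|e_n^{(j)}|\le2^{-j}\qquad\text{for }n\notin[N_{j-1},N_j).$$

In the orthogonal sum of the $\rho_j$, the errors are bounded and each of their components tends to zero. So they converge weakly to zero. But they have norm at least $1$ somewhere in each interval $[N_{j-1},N_j)$. This contradicts Lemma 4.1(a).

For the last assertion, consider the scalar run with $q=-1$, $f_m=1$ and all other $f_n=0$. It is admissible, and $e_n=1-h_{n,m}$ for $n>m$. □

**Lemma 4.3.** *Every run with $e_n\rightharpoonup0$ and $\sum_n\max\{-\sigma_n,0\}<\infty$ is null.*

**Proof.** The scalar run with $q=-1$, $f_m=1/2$ and all other $f_n=0$ is admissible, with $\sigma_m=1/4$. By Lemma 4.1(b), there is a null admissible run $\rho_m$ of size $\sqrt2$ whose $m$th slack is at least $1/4$.

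Put $t_m=\max\{-\sigma_m,0\}$, where $\sigma_m$ now denotes the slack of the given run. The orthogonal sum of the runs $2\sqrt{t_m}\,\rho_m$ has $n$th slack at least $t_n$. It is null, by Lemma 4.2 and dominated convergence. Adding it to the given run produces an admissible run whose errors converge weakly to zero, and Lemma 4.1(a) applies. □

We can now prove that summable errors are impossible on all sufficiently ill-conditioned firmly nonexpansive problems.

**Theorem 4.4.** *Let $\dim\mathcal H=\infty$, and let a linear scheme satisfy* (SC2). *Then there is $\delta\in(0,1)$ such that*

$$\sum_n|v_n-q|=\infty$$

*whenever $T$ is firmly nonexpansive, $q\in\operatorname{Fix}(T)$ and $|T0|<\delta|q|$. In particular, this holds for $T_\lambda$ whenever $1-\delta<\lambda<1$.*

**Proof.** Suppose not. The scheme commutes with rotations and dilations. So there are a unit vector $q$ and firmly nonexpansive mappings $T^{(j)}$ fixing $q$, with $T^{(j)}0\to0$, whose runs $(q,(f_n^{(j)}))$ have summable errors. These runs are admissible.

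Since $I-T^{(j)}$ is nonexpansive, $|f_n^{(j)}|\le|T^{(j)}0|+|v_n^{(j)}|$. By induction on $n$, both $v_n^{(j)}$ and $f_n^{(j)}$ tend to zero as $j\to\infty$. Passing to a subsequence, we find $0=N_0<N_1<\cdots$ such that

$$\sum_{n<N_{j-1}}\left(|v_n^{(j)}|+|f_n^{(j)}|\right)+\sum_{n\ge N_j}\left(|e_n^{(j)}|+|f_n^{(j)}|\right)\le2^{-j}\qquad(j\ge1).\tag{4.1}$$

Take $\xi_j$ and $\zeta_j$ from Lemma 2.4. In $\mathcal H\otimes\ell^2$, consider the run $(q\otimes\xi_0,(F_n))$ with

$$F_n=\sum_{i\ge1}f_n^{(i)}\otimes\zeta_i.$$

The series converges by (4.1). The errors of this run are $E_n=\sum_iv_n^{(i)}\otimes\zeta_i-q\otimes\xi_0$.

Let $N_{j-1}\le n<N_j$. Since $\xi_0=\xi_j+\zeta_1+\dots+\zeta_j$, we can write

$$E_n=-q\otimes\xi_j+e_n^{(j)}\otimes\zeta_j+E_n',\qquad F_n=f_n^{(j)}\otimes\zeta_j+F_n',\tag{4.2}$$

where

$$E_n'=\sum_{i<j}e_n^{(i)}\otimes\zeta_i+\sum_{i>j}v_n^{(i)}\otimes\zeta_i,\qquad F_n'=\sum_{i\ne j}f_n^{(i)}\otimes\zeta_i.$$

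By (4.1), $\sum_n(|E_n'|+|F_n'|)\le1$. By Lemma 4.2, all the terms in (4.2) are uniformly bounded. As $\xi_j\perp\zeta_j$, it follows that

$$\langle F_n,E_n\rangle-|F_n|^2\ge|\zeta_j|^2\sigma_n^{(j)}-C'\left(|E_n'|+|F_n'|\right)$$

for some constant $C'$. Hence the negative parts of the slacks are summable.

Finally, $\zeta_j\to0$, so (4.2) shows that $|E_n+q\otimes\xi_j|\to0$ as $n\to\infty$. Thus $(E_n)$ converges to zero weakly but not in norm, which contradicts Lemma 4.3. □

If the scheme also selects the solution of minimal norm, as (1.1) does, then it is slow on every nontrivial problem.

**Theorem 4.5.** *Let $\dim\mathcal H=\infty$. Suppose that a linear scheme converges strongly to $P_{\operatorname{Fix}(T)}(0)$ for every continuous, demiclosed, firmly quasi-nonexpansive $T$. Then*

$$\sum_n|v_n-Tv_n|=\infty$$

*for every demiclosed mapping $T$ with $T0\neq0$.*

**Proof.** We show that $h_{n,m}\to0$ as $n\to\infty$, for each fixed $m$. Let $v_n^*$ be the points of $\rho_*$ and $q$ their limit. Let $I-F_0$ be the mapping which Lemma 2.3 associates with $\rho_*$.

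By continuity, there are $\eta>0$ and a closed ball $B$ centred at $v_m^*$, containing neither $q$ nor any other $v_n^*$, such that

$$\langle F_0x,x-q\rangle-|F_0x|^2\ge\eta\qquad(x\in B).$$

Choose a continuous $\psi:\mathcal H\to[0,1]$ supported in $B$, with $\psi(v_m^*)=1$. Using Lemma 4.2, choose $\varepsilon\in(0,1]$ with $3\varepsilon\le\eta$ and $\varepsilon\sup_n|h_{n,m}|\le1$. On $\mathcal H\oplus\mathbb R$, which is isometric to $\mathcal H$, define

$$F(x,t)=(F_0x,\ g),\qquad g=\tfrac12r(t)+\varepsilon\psi(x),\qquad r(t)=t-P_{[-1,1]}t.$$

For $t'\in[-1,1]$ we have $r(t)(t-r(t)-t')\ge0$ and $|t-r(t)-t'|\le2$. Therefore

$$g\,(t-t')-g^2=\tfrac14r(t)^2-\varepsilon^2\psi(x)^2+g\,(t-r(t)-t')\ge-3\varepsilon\psi(x).$$

It follows that $I-F$ is continuous and firmly quasi-nonexpansive, with fixed point set $\{q\}\times[-1,1]$. It is also demiclosed. Indeed, if $(x_j,t_j)\rightharpoonup(x,t)$ and $F(x_j,t_j)\to0$, then $x=q$ and $x_j\notin B$ for large $j$, whence $r(t)=0$.

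Applied to $I-F$, the scheme generates $(v_n^*,0)$ for $n\le m$ and $(v_n^*,-\varepsilon h_{n,m})$ for $n>m$. By hypothesis the limit is $(q,0)$. So $h_{n,m}\to0$.

Now let $T$ be demiclosed, and suppose that its residuals $f_m$ are summable. The array $(h_{n,m})$ is bounded, so dominated convergence in (1.2) gives $v_n\to0$. Demiclosedness then gives $T0=0$. □

## 5. Application to common fixed point problems

The methods of Section 3 apply to a finite family through a convex combination, as in [11, Section 4].

**Theorem 5.1.** *Let $T_0,\dots,T_N$ be $k$-strictly pseudocontractive, with $S=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$. Put $T=\sum_iw_iT_i$, where $w_i>0$ and $\sum_iw_i=1$. Applied to $T$, Method A converges strongly to $P_S(0)$, and Method B converges strongly to a point of $S$.*

*Suppose in addition that $S$ is affine and that, on each bounded set, $\operatorname{dist}(x,S)\le\gamma\max_i|x-T_ix|$ for some $\gamma>0$. Then Method A has summable errors, and Method B converges to $P_S(0)$ with error $O(\exp(-cn/(\log n)^9))$ for some $c>0$.*

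**Proof.** By convexity of $|\cdot|^2$, inequality (3.1) passes from the $T_i$ to $T$. For $q\in S$,

$$\langle x-Tx,x-q\rangle\ge\frac{1-k}2\sum_iw_i|x-T_ix|^2.$$

This gives $\operatorname{Fix}(T)=S$. Taking $q=P_Sx$, it also shows that the additional hypotheses imply (EB). The result follows from Theorems 3.2 and 3.3. □

**Remark 5.2.** Firmly quasi-nonexpansive mappings are $k$-demicontractive for every $k$. So, in infinite dimension, Theorem 4.4 applies to every linear scheme which converges strongly on the demicontractive class of [11]. On that class, no number of inertial terms and no prescribed choice of coefficients gives summable errors on all strict contractions. It also follows that Methods A and B fail to converge strongly for some continuous, demiclosed, firmly quasi-nonexpansive mapping. Their analysis compares values of $T$ at two points which need not be fixed points, and demicontractivity allows no such comparison.

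**Remark 5.3.** Conjugating $T$ by a translation replaces the origin by any starting point $u$, and $P_S(0)$ by $P_S(u)$, in all the statements.

**Remark 5.4.** Methods A and B show what is possible in principle. Their constants are very large, and (3.3) amplifies evaluation errors by the factor $1/\alpha_j$. We claim no rate when $\operatorname{Fix}(T)$ is not affine. The exponent $9$ has not been optimized. We do not know whether the logarithms can be removed altogether, that is, whether a linear scheme satisfying (SC1) in infinite dimension can converge linearly on every strict contraction.
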